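# The Lipschitz constant of deep ReLU feature maps at finite width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feature map of the deep ReLU kernel has Lipschitz constant $1$ at every depth. We determine how wide a random network must be for this value to describe it. Consider Gaussian weights and biases, input dimension $d\ge2$, width $N$ and depth $L\le N$. We prove that the Lipschitz constant of the random feature map converges to that of the kernel if and only if $dL\log(2L)/N\to0$. We also compute the limit at the critical scale. Without biases, if $L\to\infty$ and $(d-1)L\log L/N$ tends to a number $\tau$ below an absolute constant, the Lipschitz constant converges to $e^{\sqrt{2\tau}}$. This discrepancy cannot be detected at any fixed input. As an application, a deep bias-free network with a random scalar output has Lipschitz constant asymptotic to $\sqrt{2(d-1)\log L}$ once $N\gg dL\log L$. Previously only the order of magnitude was known, for $N\gtrsim dL^6\log L$.

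## 1. Introduction

A predictor $h$ in the RKHS of a kernel $k$ satisfies $\mathrm{Lip}(h)\le \mathrm{Lip}(\varphi_k)\|h\|$, where $\varphi_k$ is the feature map. Reverdi, Zhang, Gamboa and Gratton [11] computed $\mathrm{Lip}(\varphi_k)$ for differentiable integral kernels. They asked whether the Lipschitz constant of a map $\theta_N$ made of $N$ random features converges to it. Their motivation is that Lipschitz constants of finite networks are NP-hard to compute [13], so a formula for the kernel would be a valuable substitute. To use such a substitute for deep networks, one must know how the width has to grow with the depth and the dimension, and how large the error is. This paper answers both questions for ReLU networks.

At a single input, the Jacobian is governed by the ratio $L/N$ [9]. A Lipschitz constant is a supremum over all inputs, and it has mainly been studied for a random scalar output. Geuchen et al. [7] gave an upper bound exponential in $L$. Buchanan, Gilboa and Wright [1] obtained $\sqrt{d\log N}$ for $N\gtrsim d^4L$, up to logarithms. The closest work is by Dirksen et al. [6]. Without biases, they prove that the order is $\sqrt{d\log(eL)}$ when $N\gtrsim dL^6\log(eL)$. With biases, their upper bound is $\sqrt d(\sqrt L+\sqrt{\log N})$.

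Our proofs borrow several ideas. Martingale control of the angle between two inputs, and the separate treatment of nearly inactive neurons, appear in [1]; see also [14] for uniform estimates on angles. Chaining over inputs and the comparison with the bias-free network appear in [6]. The limit law is that of Derrida's random energy model [5]. We bound a free energy through overlaps, as is done for directed polymers [3]. The main new step is to control the overlaps between tangent vectors under an exponential tilt, at a width where they are no longer uniformly small.

Section 2 introduces the kernels and states a nonasymptotic bound and the exact limit law. Section 3 derives the necessary and sufficient width. Section 4 treats scalar outputs. Section 5 states what remains open, and Section 6 concludes. All proofs are in Appendix C.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and $\mathrm{Lip}$ for the Lipschitz constant on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change from line to line. In asymptotic statements $N\to\infty$, and all other parameters may depend on $N$. The symbol $o_P(1)$ denotes convergence to zero in probability.

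## 2. Deep integral kernels

### 2.1. Preliminaries on deep ReLU kernels and their random features

Fix $d\ge2$, $L\ge1$ and a bias scale $\sigma\ge0$.

**Definition 2.1 (Deep random feature map).** Let $W_1\in\mathbb R^{N\times d}$, $W_2,\dots,W_L\in\mathbb R^{N\times N}$ and $b_1,\dots,b_L\in\mathbb R^N$ have independent standard Gaussian entries. Set
$$h_0(x)=x,\qquad h_\ell(x)=\sqrt{2/N}\,\big(W_\ell h_{\ell-1}(x)+\sigma b_\ell\big)_+,\qquad \theta_N=h_L .$$

For fixed $d$ and $L$, the inner product $\langle\theta_N(x),\theta_N(x')\rangle$ converges to the kernel $k_L(x,x')$ defined as follows [2, 10]:
$$k_0(x,x')=\langle x,x'\rangle,\qquad k_\ell(x,x')=2\,\mathbb E\big[Z_\ell(x)_+Z_\ell(x')_+\big].$$
Here $Z_\ell$ is a centered Gaussian process with covariance $k_{\ell-1}+\sigma^2$. Each $k_\ell$ is thus an integral kernel.

**Proposition 2.2.** For all $d$, $L$ and $\sigma$, we have $\mathrm{Lip}(\varphi_{k_L})=1$.

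The proof is in Appendix C.1.

### 2.2. Lipschitz constant of the feature map at finite width

We start with a certificate that holds for all parameters.

**Theorem 2.3.** Let $s\ge d\log(2L)$ and $N\ge CsL$. With probability at least $1-e^{-s}$,
$$\mathrm{Lip}(\theta_N)\le 1+C\sqrt{sL/N}.$$

The proof is in Appendix C.3. Our main result identifies the error exactly. Put
$$\tau=\frac{(d-1)L\log L}{N},\qquad d_\sigma=\begin{cases}d-1&\text{if }\sigma=0,\\ d&\text{if }\sigma>0.\end{cases}$$

**Theorem 2.4 (Limit law).** There is an absolute constant $\tau_0>0$ such that, if $L\to\infty$ and $\tau\le\tau_0$, then
$$(1-o_P(1))\sqrt{2\tau}\ \le\ \log\mathrm{Lip}(\theta_N)\ \le\ (1+o_P(1))\sqrt{\frac{d_\sigma}{d-1}}\,\sqrt{2\tau}.$$
In particular, if $\sigma=0$ or $d\to\infty$, then $\log\mathrm{Lip}(\theta_N)/\sqrt{2\tau}\to1$ in probability.

The two bounds are proved in Appendices C.3 and C.4. The formula has a simple explanation. The logarithm of the squared norm of a directional derivative is a sum of $L$ small increments. One part of this sum counts active neurons and is almost the same for all inputs. The remaining part has variance $4L/N$, and it is nearly independent for typical inputs much farther apart than $1/L$. There are about $L^{d-1}$ such inputs on the sphere, which suggests a maximum of $\sqrt{8\tau}$. The difficulty is that the same matrices act on all these inputs, so correlations between pairs cannot be bounded uniformly by $o(1)$ when $\tau$ is fixed.

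## 3. Application to the convergence of random features

The two theorems settle the question of [11] for deep ReLU kernels, jointly in width, depth and dimension.

**Corollary 3.1 (Necessary and sufficient width).** Let $d\ge2$, $1\le L\le N$ and $\sigma\ge0$ depend arbitrarily on $N$. Then
$$\mathrm{Lip}(\theta_N)\to\mathrm{Lip}(\varphi_{k_L})=1\ \text{ in probability}\quad\Longleftrightarrow\quad\frac{dL\log(2L)}{N}\to0 .$$

The logarithm comes from the supremum over inputs, as the next statement shows.

**Proposition 3.2.** Fix $K$ nonzero inputs independently of the weights. Let $s\ge d+\log K$ and $N\ge CsL$. With probability at least $1-e^{-s}$, all singular values of the Jacobian of $\theta_N$ at these inputs lie within $C\sqrt{sL/N}$ of $1$.

Both statements are proved in Appendix C.5.

**Example 1 (One layer).** For $L=1$, the map $(\gamma/\sqrt2)\theta_N$ is the ReLU model of [11] with weight scale $\gamma$ and Gaussian biases. Theorem 2.3 bounds the quantile studied numerically there by $C\gamma\sqrt{d/N}$.

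**Example 2 (Failure of testing).** Let $\sigma=0$, let $L\to\infty$, and let $\tau$ tend to $\tau_*\in(0,\tau_0)$. The largest Jacobian norm over $L^{o(d)}$ test inputs tends to $1$, in agreement with the kernel. The true Lipschitz constant tends to $e^{\sqrt{2\tau_*}}$.

## 4. Application to random networks with a scalar output

Let $\Phi(x)=\langle a,\theta_N(x)\rangle$, where $a$ is an independent standard Gaussian vector in $\mathbb R^N$. This is the normalization used in [6, 7].

**Theorem 4.1.**

(i) If $s\ge d\log(2L)$ and $N\ge CsL$, then $\mathrm{Lip}(\Phi)\le C\sqrt s$ with probability at least $1-e^{-s}$.

(ii) If $L\to\infty$ and $\tau\to0$, then
$$(1-o_P(1))\sqrt{2(d-1)\log L}\le\mathrm{Lip}(\Phi)\le(1+o_P(1))\sqrt{2d_\sigma\log L}.$$

The proof is in Appendices C.3 and C.4. Compared with [6], the width is nearly linear in the depth and the leading constant is identified for bias-free networks. For Gaussian biases, the gap between $\sqrt{\log L}$ and $\sqrt L+\sqrt{\log N}$ is closed.

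## 5. An open question on narrower networks

We do not compute the best value of $\tau_0$. Our lower bound requires the cost of aligning two tangent vectors to exceed the gain from their joint growth, and this comparison is only available for small $\tau$.

**Open question.** Let $\sigma=0$ and $L\to\infty$, with $\tau$ converging to a positive limit. For which limits does $\log\mathrm{Lip}(\theta_N)-\sqrt{2\tau}$ tend to zero, and what happens beyond that range?

For fixed $d$ and $\sigma>0$, Theorems 2.4 and 4.1 also leave a factor $\sqrt{d/(d-1)}$ undetermined. This does not affect Corollary 3.1.

## 6. Conclusion

The Lipschitz constant of the deep ReLU kernel is a valid substitute for that of a random network exactly when $N\gg dL\log(2L)$, within the range $L\le N$. At the critical width, and for small $\tau$, the two constants differ by the explicit factor $e^{\sqrt{2\tau}}$ in the bias-free case. The same analysis gives the asymptotic Lipschitz constant of deep networks with a random scalar output.

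## Appendix A. Notation

| Symbol | Description |
|---|---|
| $T=NL$ | Number of neurons, indexed by $j$ layer after layer |
| $\mathcal F_\ell$ | Information in the first $\ell$ layers |
| $p_\ell$ | Normalized output of layer $\ell$ |
| $\alpha_\ell,\ \delta_\ell$ | Angle and distance between two such outputs |
| $D_j,\ V_\ell$ | Activation indicator, directional derivative |
| $A\asymp B$ | $cB\le A\le CB$ |

## Appendix B. Background

### B.1. Gaussian identities

Let $w$ be a standard Gaussian vector. Let $p,p'$ be unit vectors at angle $\alpha$, and put $D=\mathbf 1_{\langle w,p\rangle>0}$ and $D'=\mathbf 1_{\langle w,p'\rangle>0}$.

**(G1)** The variable $D$ is a fair coin, independent of every even function of $w$. This follows from the symmetry $w\mapsto-w$.

**(G2)** For every unit vector $v$ and integer $i\ge0$, we have $\mathbb E[\mathbf 1_{D\ne D'}\langle w,v\rangle^{2i}]\le\alpha\,C^i\,i!$. Indeed, the event $D\neq D'$ has probability $\alpha/\pi$ and depends only on the polar angle of $w$ in the plane of $p,p'$.

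**(G3)** Let $Q$ be the reflection of that plane exchanging $p$ and $p'$, extended by zero. Then [8]
$$2\,\mathbb E[DD'ww^\top]=(1-\alpha/\pi)I+(\sin\alpha/\pi)\,Q .$$

In particular, $2\mathbb E[\langle w,p\rangle_+\langle w,p'\rangle_+]=f(\cos\alpha)$, where $f(\cos\alpha)=(\sin\alpha+(\pi-\alpha)\cos\alpha)/\pi$. The function $f$ is continuous and nondecreasing, and $f(t)>t$ for $t<1$. We also use
$$\psi(\alpha)=\frac{1-f(\cos\alpha)}{1-\cos\alpha}=1-\frac{\sin\alpha-\alpha\cos\alpha}{\pi(1-\cos\alpha)} .$$
On $(0,\pi]$ it satisfies $\psi\ge c$ and $1-\psi\asymp\alpha$. Since $\sin\alpha\le\alpha$, it also satisfies $\psi\ge1-\alpha/\pi$.

### B.2. Martingale inequalities

**Theorem B.1 (Bernstein's inequality; see [4]).** Let $(Y_j)$ be adapted. Suppose that its conditional absolute moments of order $i\ge2$ are at most $i!\,v_jb^{i-2}$, with $v_j$ predictable and $b$ constant. Fix $v,u>0$. With probability at least $1-2e^{-u}$, every conditionally centered partial sum for which $\sum v_j\le v$ has absolute value at most $C(\sqrt{vu}+bu)$.

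Call $A_\ell$ a *layer average* if, given $\mathcal F_{\ell-1}$, it is the mean of $N$ independent centered variables, one per neuron of layer $\ell$, with $i$-th absolute moments at most $i!\,C^i$.

**Lemma B.2.** Let $A_1,\dots,A_L$ be layer averages and $1\le u\le cN/L$. With probability at least $1-Ce^{-u}$,
$$\max_{\ell\le L}\Big|\sum_{k\le\ell}A_k\Big|\le C\sqrt{uL/N},\qquad\sum_{k\le L}A_k^2\le C\,\frac{L+u}{N}.$$

*Proof.* The first bound follows from Theorem B.1. Conditionally, that theorem also gives $\mathbb P(|A_k|>1)\le2e^{-cN}$ and $\mathbb E\exp(cNA_k^2\mathbf 1_{|A_k|\le1})\le2$. Multiply the exponential bounds over $k$, apply Markov's inequality, and use $Le^{-cN}\le e^{-u}$. ∎

### B.3. Nets and two elementary facts

Let $k\ge1$ and $r\le1$. Comparing volumes in a spherical shell shows that $S^k$ has an $r$-net with at most $(12/r)^k$ points. Lifting a maximal separated subset of the unit ball of $\mathbb R^k$ gives an $r$-separated subset of $S^k$ with at least $r^{-k}$ points. We use the usual net bounds for operator norms and Gaussian matrices [12].

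Suppose that $y_k=(1-t_k)y_{k-1}+t_kf_k+e_k$ with $t_k\in[0,1]$. Summation by parts gives
$$|y_\ell|\le|y_0|\prod_{k\le\ell}(1-t_k)+\max_{k\le\ell}|f_k|+2\max_{k\le\ell}\Big|\sum_{i\le k}e_i\Big|.\tag{B.1}$$

If $g_1,g_2,g_3$ are jointly Gaussian and standard, with correlations $c_{ij}$, then
$$\mathbb E[(g_1^2-1)g_2g_3]=2c_{12}c_{13}.\tag{B.2}$$

## Appendix C. Proofs

### C.1. Proof of Proposition 2.2 and a reduction

For real $t,t'$, we have $(t_+-t'_+)^2+((-t)_+-(-t')_+)^2\le(t-t')^2$. Since $Z_\ell$ is symmetric, the kernel distance between two inputs is nonincreasing in $\ell$. Hence $\mathrm{Lip}(\varphi_{k_L})\le1$. Equality follows from $k_L(x,x)=|x|^2+L\sigma^2$ by letting $|x|\to\infty$. ∎

Scaling the input and $\sigma$ by the same factor scales $\theta_N$ by that factor. Thus $\mathrm{Lip}(\theta_N)$ and $\mathrm{Lip}(\Phi)$ take the same values for all $\sigma>0$. Letting $\sigma\to0$ shows that these values dominate those for $\sigma=0$. We therefore take $\sigma\in\{0,L^{-1/2}\}$ for upper bounds and $\sigma=0$ for lower bounds.

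### C.2. Estimates for Jacobians

If $\sigma>0$, let $E=\mathbb R^{d+1}$ and $\bar W_\ell=[W_\ell\ \ b_\ell]$. For $\omega=(x,y)\in E$, put
$$H_0(\omega)=(x,\sigma y),\qquad H_\ell(\omega)=\big(\sqrt{2/N}(\bar W_\ell H_{\ell-1}(\omega))_+,\ \sigma y\big).$$
Then $H_L(x,1)=(\theta_N(x),\sigma)$. If $\sigma=0$, let $E=\mathbb R^d$ and omit the last coordinate throughout. In both cases $H_\ell$ is positively homogeneous, and the unit sphere $\mathbb S$ of $E$ has dimension $d_\sigma$.

Let $p_\ell(\omega)=H_\ell(\omega)/|H_\ell(\omega)|$. Whenever a vector to be normalized vanishes, we use a fixed unit vector instead. For a neuron $j$ of layer $\ell$, with row $w_j$, put $D_j=\mathbf 1_{\langle w_j,p_{\ell-1}(\omega)\rangle>0}$. Given a set $B$ of neurons, replace $D_j$ by $1-D_j$ for $j\in B$, without changing the $p_\ell$. For $\zeta=(z,y')\in E$, define $V_\ell=V_\ell(\omega,B,\zeta)$ by
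$$V_0=(z,\sigma y'),\qquad V_\ell=\Big(\sqrt{2/N}\,\big(D_j\langle w_j,V_{\ell-1}\rangle\big)_{j\in\text{layer }\ell},\ \sigma y'\Big).$$
We identify $z$ with $(z,0)$.

We have $H_\ell(\omega)=V_\ell(\omega,\emptyset,\omega)$. Along a segment with direction $\zeta$, the derivative of $H_\ell$ equals $V_\ell(\cdot,\emptyset,\zeta)$ except at finitely many points. Consequently,
$$\mathrm{Lip}(\theta_N)\le\sup_{\omega\in\mathbb S,\,|z|=1}|V_L(\omega,\emptyset,z)|,\qquad \mathrm{Lip}(\Phi)\le\sup_{\omega\in\mathbb S,\,|z|=1}\langle a,V_L(\omega,\emptyset,z)\rangle .$$

Let $v_{\ell-1}$ be any $\mathcal F_{\ell-1}$-measurable unit vectors. For $j$ in layer $\ell$, set
$$\xi_j=2D_j(\langle w_j,v_{\ell-1}\rangle^2-1),\qquad\chi_\ell=\frac2N\sum_{j\in\text{layer }\ell}D_j\langle w_j,v_{\ell-1}\rangle^2 .$$
By (G1), the $\xi_j$ are i.i.d., centered, at least $-2$, and of variance $4$. Their cumulant generating function is $\Lambda(\lambda)=2\lambda^2+O(|\lambda|^3)$ near zero. The $\chi_\ell$ are i.i.d., and $\chi_\ell-1$ is a layer average. Moreover,
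$$\sum_{\ell\le L}(\chi_\ell-1)=\frac{X_T}N+\Gamma,\qquad X_j=\sum_{i\le j}\xi_i,\qquad\Gamma=\frac1N\sum_{j\le T}(2D_j-1).\tag{C.1}$$

**Lemma C.1 (One input).** Fix $\omega$, $B$, a unit vector $\zeta$, and $1\le u\le cN/L$. With probability at least $1-Ce^{-u}$, for all $\ell\le L$,
$$\frac{\ell+1}{3L}\le|V_\ell|^2\le4 .$$
If $\zeta=(z,0)$, then also $\big||V_\ell|^2-1\big|\le C\sqrt{uL/N}$.

*Proof.* Take $v_\ell=V_\ell/|V_\ell|$ and $\Pi_\ell=\chi_1\cdots\chi_\ell$, with $\Pi_0=1$. Lemma B.2 gives $|\log\Pi_\ell|\le C\sqrt{uL/N}$, so $\Pi_\ell\in[0.9,1.1]$. The recursion $|V_\ell|^2=\chi_\ell|V_{\ell-1}|^2+\sigma^2y'^2$ yields
$$|V_\ell|^2=\Pi_\ell\Big(|z|^2+\sigma^2y'^2\sum_{k=0}^\ell\Pi_k^{-1}\Big).$$
All the bounds follow. ∎

**Lemma C.2 (Two inputs).** Fix $(\omega,B,z)$ and $(\omega',B',z')$ with $|z|=|z'|=1$, and let $V,V'$ be the corresponding derivatives. Let $\alpha_\ell$ be the angle between $p_\ell(\omega)$ and $p_\ell(\omega')$. Fix $1\le u\le cN/L$ and $r\ge u/N$. Outside an event of probability $Ce^{-u}$, the condition
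$$|z-z'|^2+\sum_{\ell<L}\alpha_\ell+\frac{|B\triangle B'|}N\le r\tag{C.2}$$
implies
$$|V_L-V'_L|^2\le Cr,\qquad\big||V_L|^2-|V_L'|^2\big|\le C\sqrt{ruL/N}.$$

*Proof.* Put $\Delta_\ell=|V_\ell-V'_\ell|^2$. Stop when $|V_\ell|$ or $|V'_\ell|$ exceeds $2$, when $\Delta_\ell$ exceeds $C_1r$, or when the partial sum in (C.2) exceeds $r$. The first possibility is excluded by Lemma C.1.

For $j$ in layer $\ell$, write $v=V_{\ell-1}$ and $v'=V'_{\ell-1}$. Let $\mu_j=1$ if $j\in B\triangle B'$, and $\mu_j=\alpha_{\ell-1}$ otherwise. Before stopping, $\sum\mu_j\le Nr$. We have
$$(D_j\langle w_j,v\rangle-D_j'\langle w_j,v'\rangle)^2=D_j\langle w_j,v-v'\rangle^2+R_j,$$
where $|R_j|\le C\mathbf 1_{D_j\ne D_j'}(\langle w_j,v\rangle^2+\langle w_j,v'\rangle^2)$. By (G2) and Theorem B.1,
$$\frac2N\sum_j|R_j|\le C\big(r+\sqrt{ru/N}+u/N\big)\le C'r,$$
with $C'$ independent of $C_1$.

By (G1), the other terms contribute $\Delta_{\ell-1}$ times a layer average to $\Delta_\ell-\Delta_{\ell-1}$. By Lemma B.2, their partial sums are at most $CC_1r\sqrt{uL/N}\le C_1r/2$. Choosing $C_1>2(1+C')$ shows that $\Delta_\ell$ never exceeds $C_1r$.

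Finally, $|V_\ell|^2-|V_\ell'|^2$ starts at zero. Its increments are sums of the conditionally centered versions of
$$\frac2N\Big(D_j\langle w_j,v-v'\rangle\langle w_j,v+v'\rangle+(D_j-D_j')\langle w_j,v'\rangle^2\Big).$$
For $i\ge2$, the $i$-th absolute moment of this variable is at most $i!\,(C/N)^i(r+\mu_j)$. Theorem B.1 gives the bound $C(\sqrt{ruL/N}+u/N)$, and $u/N\le r$. ∎

**Lemma C.3 (Number of active neurons).** Suppose that $L\to\infty$, $S\to\infty$ and $SL/N\le c$. Let $\mathcal P\subset\mathbb S$ be deterministic, with $|\mathcal P|\le e^S$, and take $B=\emptyset$. Then
$$\max_{\omega\in\mathcal P}|\Gamma(\omega)|=o_P(1)\sqrt{SL/N}.$$

*Proof.* Fix $\omega_0\in\mathcal P$ and $\gamma>0$. Let $\alpha_\ell$ be the angle between $p_\ell(\omega)$ and $p_\ell(\omega_0)$. Consider the vectors $\sqrt{2/N}(\bar W_\ell p_{\ell-1})_+$ for these two inputs. By Bernstein's inequality, their squared norms are within $\gamma$ of $1$, and their inner product is within $\gamma$ of $f(\cos\alpha_{\ell-1})$. This holds for all $\omega$ and $\ell$, except with probability $CLe^{S-c\gamma^2N}\to0$.

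By Lemma C.1, the bias coordinate of each $p_\ell$ is at most $C\ell^{-1/2}$ in absolute value. Therefore
$$\cos\alpha_\ell\ge f(\cos\alpha_{\ell-1})-C\gamma-C\ell^{-1/2}.$$
Recall that $f$ is continuous and nondecreasing, with $f(t)>t$ for $t<1$. Given $\eta>0$, a small enough $\gamma$ thus forces $\cos\alpha_\ell\ge1-\eta$ for all $\ell\ge\ell_0(\eta)$. Hence $\sum_\ell\alpha_\ell=o_P(1)L$, uniformly in $\omega$.

The difference $\Gamma(\omega)-\Gamma(\omega_0)$ is a martingale with steps at most $2/N$ and total conditional variance at most $C\sum_\ell\alpha_\ell/N$. Apply Theorem B.1 with $u=2S$ and take a union bound. Finally, $\Gamma(\omega_0)$ is centered with variance $L/N=o(SL/N)$. ∎

### C.3. Proofs of the upper bounds

**Proposition C.4.** Let $s\ge d\log(2L)$, $n=N/s\ge CL$ and $r_0\in[1/n,1/4]$. Put $\varepsilon_0=\sqrt{r_0\log(1/r_0)}+n^{-1/4}$. There is a deterministic set $\mathcal T_0\subset\mathbb S\times S^{d-1}$ with
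$$\log|\mathcal T_0|\le d_\sigma\log L+Cd\log(1/r_0)$$
such that, with probability at least $1-e^{-s}/2$,
$$\mathrm{Lip}(\theta_N)^2\le\max_{\mathcal T_0}|V_L|^2+C\varepsilon_0\sqrt{sL/N},$$
$$\mathrm{Lip}(\Phi)\le(1+Cn^{-3})\Big(\max_{\mathcal T_0}\langle a,V_L\rangle+C\varepsilon_0\sqrt s\Big).$$
The maxima are taken with $B=\emptyset$.

*Proof.* Let $r_k=2^{-k}r_0$, and let $k_*$ be the first index with $r_k\le n^{-7}$. Let $\mathcal T_k$ be the product of an $(r_k/L)$-net $\Omega_k$ of $\mathbb S$ and a $\sqrt{r_k}$-net of $S^{d-1}$. Then $\log|\mathcal T_k|\le d_\sigma\log L+Cd\log(1/r_k)$.

Put $u=s+d\log n$ and $m=\lceil u/\log n\rceil$. Since $d\log L\le s$, we have $u\le Cs\log(n/L)$. Thus $uL/N$ is as small as required. Also $NL/m\le n^3$, so there are at most $e^{Cu}$ sets of $C_2m$ neurons or fewer, for any fixed $C_2$. Each tail parameter below is multiplied by a large enough constant to make the total failure probability at most $e^{-s}/2$.

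**Step 1: reduction to finitely many Jacobians.** The following properties hold simultaneously.

(a) For $\omega\in\Omega_{k_*}$, at most $(C_2-1)m$ neurons satisfy $|\langle w_j,p_{\ell-1}(\omega)\rangle|\le n^{-4}$. These inner products are i.i.d. standard Gaussian. The probability that $i\ge m$ of them are so small is at most $(eNLn^{-4}/i)^i\le(e/n)^i$, and $m\log n\ge u$.

(b) For $\omega\in\Omega_{k_*}$, $|B|\le C_2m$ and $\ell\le L$, the map $\zeta\mapsto V_\ell(\omega,B,\zeta)$ has norm at most $4$. This follows from Lemma C.1 on a $1/2$-net.

(c) For $\omega\in\bigcup_{k\le k_*}\Omega_k$ and $\ell\le L$, we have $|H_\ell(\omega)|^2\ge(\ell+1)/(3L)$. This also follows from Lemma C.1.

(d) Every $\bar W_\ell$ has operator norm at most $4\sqrt N$.

Fix $\omega\in\Omega_{k_*}$. We claim that, for every $\omega'\in E$ with $|\omega'-\omega|\le n^{-7}$, the activation indicators of $\omega'$ and $\omega$ differ on at most $C_2m$ neurons.

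Suppose this holds on the whole ball for the first $\ell$ layers. By (b), $|H_k(\omega')-H_k(\omega)|\le4n^{-7}$ for $k\le\ell$. A neuron of layer $k+1$ whose indicator changes is either counted in (a), or satisfies
$$|\langle w_j,H_k(\omega')-H_k(\omega)\rangle|\ge n^{-4}|H_k(\omega)|.$$
By (c) and (d), at most $CNL^2n^{-6}\le m$ neurons of the second kind occur in total. The claim follows by induction.

Every Jacobian is therefore of the form $V_\ell(\omega,B,\cdot)$, with $\omega\in\Omega_{k_*}$ and $|B|\le C_2m$. By (b) and homogeneity, each $H_\ell$ is $4$-Lipschitz. For net points $\omega,\omega'$, property (c) now gives
$$\sum_{\ell<L}\alpha_\ell\le C|\omega-\omega'|\sum_{\ell<L}\sqrt{\frac L{\ell+1}}\le CL|\omega-\omega'|.\tag{C.3}$$

**Step 2: chaining.** Link each element of $\mathcal T_k$ to an element of $\mathcal T_{k-1}$ that is nearest in both coordinates. By (C.3), Lemma C.2 applies to all these links with
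$$u_k=C(s+d\log(1/r_k)),\qquad r=Cr_k+u_k/N.$$
Also link $(\omega,B,z)$ to $(\omega,\emptyset,z)$ for $(\omega,z)\in\mathcal T_{k_*}$ and $|B|\le C_2m$. For these links, use the tail parameter $Cu$ and $r=Cu/N$.

Consider a link with parameters $(r,u')$. By Lemma C.2, $|V_L|^2$ changes along it by at most $C\sqrt{L/N}\sqrt{ru'}$. A Gaussian tail bound, conditional on the hidden layers, shows that $\langle a,V_L\rangle$ changes by at most $C\sqrt{ru'}$. Along any chain, the sum of the quantities $\sqrt{ru'}$ is at most
$$C\sum_k\sqrt{s\,r_k\log(1/r_k)}+\frac{C(k_*+1)u}{\sqrt N}\le C\sqrt s\Big(\sqrt{r_0\log(1/r_0)}+\frac{\log^2n}{\sqrt n}\Big)\le C\varepsilon_0\sqrt s .$$
Passing from the finest net of directions to all $z$ costs a factor $(1-\sqrt{r_{k_*}})^{-1}\le1+Cn^{-3}$. For $\theta_N$, this factor is absorbed in the additive error by (b). ∎

**Proof of Theorems 2.3 and 4.1(i).** Take $r_0=1/4$, so that $\log|\mathcal T_0|\le Cs$. Lemma C.1 and a union bound give $\max_{\mathcal T_0}|V_L|^2\le1+C\sqrt{sL/N}$. A Gaussian union bound then gives $\max_{\mathcal T_0}\langle a,V_L\rangle\le C\sqrt s$. ∎

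**Proof of the upper bounds in Theorems 2.4 and 4.1(ii).** Take $s=d\log(2L)$ and fix $r_0$. Since $L\to\infty$, we have $\log|\mathcal T_0|\le(1+o(1))S$, where $S=d_\sigma\log L$. By (C.1),
$$\log|V_L|^2=\sum_\ell\log\chi_\ell\le X_T/N+\Gamma .$$
Chernoff's bound with $\lambda=\sqrt{S/(2T)}\to0$ gives $\max_{\mathcal T_0}X_T\le(1+o_P(1))\sqrt{8ST}$. Lemma C.3 controls $\Gamma$. Hence
$$2\log\mathrm{Lip}(\theta_N)\le\big(\sqrt8+C\varepsilon_0+o_P(1)\big)\sqrt{SL/N}.$$
Letting $r_0\to0$ proves the first bound.

If $\tau\to0$, Lemma C.1 gives $\max_{\mathcal T_0}|V_L|=1+o_P(1)$. Thus $\max_{\mathcal T_0}\langle a,V_L\rangle\le(1+o_P(1))\sqrt{2S}$, and the second bound follows in the same way. ∎

### C.4. Proofs of the lower bounds

Here $\sigma=0$. We prove a statement for general sets of inputs.

**Proposition C.5.** There is an absolute $\tau_0>0$ with the following property. Let $\mathcal P\subset S^{d-1}$ be a deterministic $(\kappa/L)$-separated set, and put $S=\log|\mathcal P|$ and $t=SL/N$. Suppose that $L,\kappa,S\to\infty$ and $t\le\tau_0$. Then
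$$\log\mathrm{Lip}(\theta_N)\ge(1-o_P(1))\sqrt{2t}.$$
If moreover $t\to0$, then $\mathrm{Lip}(\Phi)\ge(1-o_P(1))\sqrt{2S}$.

The lower bounds in Theorems 2.4 and 4.1(ii) follow by taking $\kappa=\log L$. Indeed, Appendix B.3 provides a set with $(1-o(1))(d-1)\log L\le S\le(d-1)\log L$.

*Proof.* For each $x\in\mathcal P$, choose a unit vector $z\perp x$ and write $V_\ell=V_\ell(x,\emptyset,z)$. Let $V_\ell^\perp$ be its projection on $p_\ell^\perp$, and let $q_\ell=V_\ell^\perp/|V_\ell^\perp|$. Define $\xi_j(x)$ and $X_j(x)$ with $v_\ell=q_\ell$.

The matrix that sends $V_{\ell-1}$ to $V_\ell$ also sends $h_{\ell-1}$ to $h_\ell$. Thus $V_\ell^\perp$ is the projection of the image of $V_{\ell-1}^\perp$. Below, each $o(1)$ is deterministic and uniform in the inputs and layers.

**Step 1: one layer.** Consider distinct $x,x'\in\mathcal P$, and use primes for quantities attached to $x'$. Omitting the layer index, let $\alpha$ be the angle between $p$ and $p'$, and put
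$$\delta=|p-p'|,\qquad\beta=\frac{\langle q,p'\rangle}\delta,\qquad\beta'=\frac{\langle q',p\rangle}\delta,\qquad\rho=\langle q,q'\rangle .$$
The three overlaps $\beta,\beta',\rho$ lie in $[-1,1]$. For the next layer, define
$$U=\sqrt{2/N}\,(D_j\langle w_j,p\rangle)_j,\qquad Y=\sqrt{2/N}\,(D_j\langle w_j,q\rangle)_j,\qquad Z=(U'-U)/\delta .$$

Each coordinate of $U,U',Y,Y',Z$ is bounded by $\sqrt{2/N}$ times the absolute value of a standard Gaussian. The deviations of their inner products from their conditional means therefore form a vector $\mathsf A$ of layer averages. We set $\mathsf A=0$ if $\delta=0$ or a normalization has failed earlier. Such degeneracies do not occur while all $|\mathsf A|$ are small.

By (G3), the conditional means are as follows.

| Quantity | Conditional mean |
|---|---|
| $\langle U,U\rangle,\ \langle Y,Y\rangle$ | $1$ |
| $\langle Z,Z\rangle$ | $\psi(\alpha)$ |
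| $\langle U,Y\rangle,\ \langle U+U',Z\rangle$ | $0$ |
| $\langle U,Z\rangle,\ \langle U',Y\rangle$ | $O(\delta)$ |
| $\langle Y,Z\rangle$ | $(1-\alpha/\pi)\beta$ |
| $\langle Y,Y'\rangle$ | $(1-\alpha/\pi)\rho+(\sin\alpha/\pi)\,q^\top Qq'$ |

The remaining means that we need follow by exchanging $x$ and $x'$.

Let $P=Y-\langle Y,U\rangle U/|U|^2$, and mark values after the layer with a superscript $+$. The norm of $V^\perp$ is multiplied by $|P|$, and
$$\Big(\frac{\delta^+}\delta\Big)^2=\frac{1}{|U||U'|}\Big(|Z|^2-\frac{\langle U+U',Z\rangle^2}{(|U|+|U'|)^2}\Big),$$
$$\beta^+=\frac{\langle P,Z\rangle}{|P||U'|}\,\frac\delta{\delta^+},\qquad\rho^+=\frac{\langle P,P'\rangle}{|P||P'|}.$$
These are smooth functions of the inner products near their means, with denominators bounded below. For $|\mathsf A|\le c$, Taylor's formula gives
$$\begin{aligned}
\log|P|^2&=|Y|^2-1+O(|\mathsf A|^2),\\
\log(\delta^+/\delta)&=\tfrac12\log\psi(\alpha)+\nu^\delta+O(|\mathsf A|^2),\\
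\beta^+&=(1-\alpha/\pi)\,\psi(\alpha)^{-1/2}\beta+\nu^\beta+O(|\mathsf A|^2),\\
\rho^+&=(1-\alpha/\pi)\rho+(\sin\alpha/\pi)\,q^\top Qq'+\nu^\rho+O(|\mathsf A|^2),
\end{aligned}\tag{C.4}$$
and likewise for $\beta'$. Each $\nu$ is a linear form in $\mathsf A$ with bounded predictable coefficients. It is thus a layer average, which we write as $\nu=N^{-1}\sum_j\nu_j$.

The table also describes these linear forms. Apart from terms with coefficients $O(|\beta|+\delta)$, the form $\nu^\beta$ is $\psi^{-1/2}$ times the deviation of $\langle Y,Z\rangle$. Apart from terms with coefficients $O(|\rho|+\delta)$, the form $\nu^\rho$ is the deviation of $\langle Y,Y'\rangle$.

When $D_j=D_j'$, we have $Z_j=\sqrt{2/N}D_j\langle w_j,(p'-p)/\delta\rangle$. By (G2) and Cauchy–Schwarz, the event $D_j\ne D_j'$ contributes $O(\sqrt\delta)$ to the expectations below. Using (G1) and (B.2), we obtain, conditionally on the earlier layers,
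$$\mathbb E\,\xi_j\xi_j'=4\rho^2+O(\sqrt\delta),\qquad\big|\mathbb E(\xi_j+\xi_j')\nu_j\big|\le C\big(|\beta|+|\beta'|+|\rho|+\sqrt\delta\big),\tag{C.5}$$
for each $\nu\in\{\nu^\beta,\nu^{\beta'},\nu^\rho\}$.

**Step 2: decorrelation.** Choose $\gamma\to0$ with $\gamma^2\kappa\to\infty$. Put $\ell_1=\lceil\gamma^2L\rceil$ and $\ell_2=\lceil\gamma L\rceil$. Since $\kappa\le2L$, both tend to infinity.

Apply Lemma B.2 with $u=3S$, for $L$ layers and for $\ell_2$ layers. We obtain an event $\mathcal G$, of probability tending to one, on which every pair satisfies:

- $\sum_\ell|\mathsf A_\ell|^2\le C(L+S)/N=o(t)$;
- all partial sums of the $\nu$'s are at most $C\sqrt t$ in absolute value;
- their partial sums up to layer $\ell_2$ are $o(1)$.

We work on $\mathcal G$. By (C.4),
$$\log\delta_\ell=\log\delta_0+\tfrac12\sum_{k<\ell}\log\psi(\alpha_k)+e_\ell,\qquad|e_\ell|\le1.$$
The sequence $e^{e_\ell}/\delta_\ell$ has increments $e^{e_\ell}(\psi(\alpha_\ell)^{-1/2}-1)/\delta_\ell\asymp1$. Hence
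$$1/\delta_\ell\asymp1/\delta_0+\ell .$$
Since $1/\delta_0\le L/\kappa$, both $\sum_{\ell<\ell_1}\alpha_\ell$ and $\sum_{\ell_1\le\ell<\ell_2}\alpha_\ell$ tend to infinity. Also $\delta_\ell=o(1)$ for $\ell\ge\ell_2$.

The coefficient of $\beta$ in (C.4) lies in $[0,1-\alpha/(2\pi)]$, because $\psi\ge1-\alpha/\pi$. After the first layer, $\alpha\le\pi/2$. The projection of $q$ on the plane of $p,p'$ then has norm $|\beta|/\cos(\alpha/2)\le\sqrt2|\beta|$. Thus $|q^\top Qq'|\le2|\beta\beta'|$.

Inequality (B.1) first gives $\beta_\ell,\beta'_\ell=o(1)$ for $\ell_1\le\ell\le\ell_2$. It then gives $\rho_{\ell_2}=o(1)$. For $\ell\ge\ell_2$, let $R_\ell$ be the largest absolute value of the three overlaps over layers $\ell_2,\dots,\ell$. Applying (B.1) from layer $\ell_2$ onward yields
$$R_\ell\le6\max_{\nu\in\{\nu^\beta,\nu^{\beta'},\nu^\rho\}}\ \max_{k\le\ell}\Big|\sum_{\text{layers in }(\ell_2,k]}\nu\Big|+o(1).\tag{C.6}$$

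On $\mathcal G$, the network is almost surely differentiable at each $x\in\mathcal P$, with directional derivative $V_L$. By (C.1), (C.4) and Lemma C.3, uniformly in $x$,
$$2\log\mathrm{Lip}(\theta_N)\ge\log|V_L^\perp(x)|^2=X_T(x)/N+o_P(1)\sqrt t .\tag{C.7}$$

If $t\to0$, then (C.6) gives $\rho_L=o(1)$ for every pair. By Lemmas B.2 and C.1, both $|V_L^\perp|$ and $|V_L|$ are uniformly $1+o_P(1)$. The vectors $V_L(x)$ thus have norms $1+o_P(1)$ and pairwise inner products $o_P(1)$. The Sudakov–Fernique inequality and Gaussian concentration [12] give
$$\max_{x\in\mathcal P}\langle a,V_L(x)\rangle\ge(1-o_P(1))\sqrt{2S}.$$
This proves the assertion about $\Phi$.

**Step 3: correlated pairs have small exponential weight.** Let $\lambda_*=\sqrt{S/(2T)}=\sqrt{t/2}/L$, and let $0\le\lambda\le\lambda_*$. Fix $r\in(0,1)$. We claim that, for large $N$, $\ell\ge\ell_2$ and $N\ell\le j<\min(N(\ell+1),T)$,
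$$\mathbb E\Big[e^{\lambda(X_j+X_j')}\,\mathbf 1_{\mathcal G}\,\mathbf 1_{R_\ell>r}\Big]\le\exp\big(2j\Lambda(\lambda)-c_1r^2N/L\big),\tag{C.8}$$
where $c_1$ is absolute.

Since $N/L\to\infty$, it suffices to treat separately the finitely many events $r'<R_\ell\le2r'$ with $r'=2^kr\le1$. On such an event, (C.6) shows that one of six signed sums of $\nu$'s reaches $r'/7$ by layer $\ell$. Fix one of the six possibilities.

Let $\tilde\nu_i$ be the corresponding signed single-neuron variables. Set them to zero in the first $\ell_2$ layers, and after the layer in which the sum first reaches $r'/7$. This choice is predictable. On the event under consideration, $\sum_{i\le j}\tilde\nu_i\ge Nr'/7$.

Put $\mu=c_2r'/L$. Let $K_i$ be the logarithm of the conditional expectation of $\exp(\lambda(\xi_i+\xi_i')+\mu\tilde\nu_i)$. Then
$$\exp\Big(\lambda(X_j+X_j')+\mu\sum_{i\le j}\tilde\nu_i-\sum_{i\le j}K_i\Big)$$
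has expectation one. Each $K_i$ is half the conditional variance of its exponent, up to $O((\lambda+\mu)^3)$.

In the first $\ell_2$ layers, use $\mathbb E\xi_i\xi_i'\le4$. In later layers, use (C.5). On our event, this gives
$$\begin{aligned}\sum_{i\le j}K_i&\le2j\Lambda(\lambda)+CT\big(\lambda^2r'^2+\lambda\mu r'+\mu^2\big)+o(N/L)\\&\le2j\Lambda(\lambda)+C\big(\tau_0+c_2\sqrt{\tau_0}+c_2^2+o(1)\big)r'^2N/L .\end{aligned}$$
On the same event, $\mu\sum_{i\le j}\tilde\nu_i\ge c_2r'^2N/(7L)$. Choose $c_2$ small, and then $\tau_0$ small. Neither choice depends on $r$, and (C.8) follows.

**Step 4: the free energy.** Fix $\varepsilon\in(0,1/4)$, and take $r=\varepsilon/2$ and $\lambda=(1-\varepsilon)\lambda_*$. Define
$$F_j=\log\sum_{x\in\mathcal P}e^{\lambda X_j(x)},\qquad G_j(x)=e^{\lambda X_j(x)-F_j}.$$
Then $F_0=S$, and $F_{j+1}-F_j=\log(1+y)$, where
$$y=\sum_xG_j(x)\big(e^{\lambda\xi_{j+1}(x)}-1\big)\ge-\tfrac12 .$$
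Let $\mathbb E_j$ denote expectation given the first $j$ neurons. Jensen's inequality gives $\mathbb E_j|y|^i\le C\lambda^i$ for $i=2,3$. Using $\log(1+y)\ge y-y^2/2-|y|^3$, we get
$$\mathbb E_j[F_{j+1}-F_j]\ge2\lambda^2-\frac{\lambda^2}2\sum_{x,x'}G_j(x)G_j(x')\,\mathbb E_j[\xi_{j+1}(x)\xi_{j+1}(x')]-C\lambda^3 .$$
The martingale part of $F$ has variance at most $C\lambda^2T\le CS$. By Doob's inequality, it is uniformly $o(S)$ with probability tending to one.

For $j\ge N\ell_2$, let $g_j$ be the $G_j\otimes G_j$-mass of the distinct pairs with $R_{\lfloor j/N\rfloor}>r$. For smaller $j$, put $g_j=0$. Every covariance above is at most $4$. After layer $\ell_2$, (C.5) bounds it by $4r^2+o(1)$ for the other distinct pairs. Since $\lambda^2T\le S/2$, we obtain, for all $j$,
$$F_j\ge S+j\Lambda(\lambda)-r^2S-o(S)-2\lambda^2\sum_{i<j}\Big(g_i+\max_xG_i(x)\Big).\tag{C.9}$$

Two further estimates hold with probability tending to one. First, (C.8) and Markov's inequality give
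$$\sum_{i<T}g_i\,e^{2(F_i-S-i\Lambda(\lambda))}\le T\,e^{-c_1r^2N/(2L)}.\tag{C.10}$$
Second, apply the maximal inequality to the martingales $e^{\lambda_*X_i(x)-i\Lambda(\lambda_*)}$ and take a union bound. This gives
$$\lambda_*\max_xX_i(x)\le S\big(1+i/T+o(1)\big)\quad\text{for all }i\le T.\tag{C.11}$$

We now prove by induction that
$$F_j\ge S+j\Lambda(\lambda)-2r^2S.\tag{C.12}$$
This holds for $j=0$. Suppose that it holds for all $i<j$. If $\tau_0\le c_1/16$, then (C.10) gives
$$\sum_{i<j}g_i\le T\exp\big(4r^2S-c_1r^2N/(2L)\big)=o(T).$$
By (C.11), for $i<j$,
$$\begin{aligned}\log\max_xG_i(x)&\le S\Big[(1-\varepsilon)(1+i/T)-1-(1-\varepsilon)^2\,i/T+2r^2+o(1)\Big]\\&\le-\big(\varepsilon^2/2-o(1)\big)S.\end{aligned}$$
The last term in (C.9) is therefore $o(S)$, uniformly in $j$. This proves (C.12).

Finally, put $\lambda'=(1-2\varepsilon)\lambda_*$. Markov's inequality gives
$$\log\sum_xe^{\lambda'X_T(x)}\le S\big(1+(1-2\varepsilon)^2+o_P(1)\big).$$
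The quantity $F_T$ exceeds the left side by at most $(\lambda-\lambda')\max_xX_T(x)$. With (C.12), this yields
$$\varepsilon\lambda_*\max_xX_T(x)\ge S\big(2\varepsilon-\tfrac72\varepsilon^2-o_P(1)\big).$$
Since $2S/\lambda_*=N\sqrt{8t}$, we have $\max_xX_T(x)/N\ge(1-2\varepsilon)\sqrt{8t}$ with probability tending to one. Combine this with (C.7), and let $\varepsilon\to0$. ∎

### C.5. Proofs of Corollary 3.1 and Proposition 3.2

**Sufficiency in Corollary 3.1.** Choose $s\ge d\log(2L)$ with $s\to\infty$ and $sL/N\to0$. Theorem 2.3 gives $\mathrm{Lip}(\theta_N)\le1+o_P(1)$.

For the rest of this proof, let $h_L$ be the bias-free network. By Appendix C.1, $\mathrm{Lip}(\theta_N)\ge|h_L(x)|$ for every unit vector $x$. For fixed $x$, this norm tends to $1$ by Lemma C.1.

**Necessity.** Suppose that $dL\log(2L)/N\ge c_0>0$ along a subsequence. After passing to a further subsequence, one of three cases holds.

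*Case 1: $L/N\ge c'>0$.* Let $\Pi=|h_L(x)|^2=\chi_1\cdots\chi_L$ for a fixed unit vector $x$. Since $L\le N$,
$$\mathbb E\Pi=1,\qquad\mathbb E\Pi^2=(1+5/N)^L\ge1+5c',\qquad\mathbb E\Pi^3\le(1+C/N)^L\le e^C.$$
If $\mathrm{Lip}(\theta_N)\to1$ in probability, uniform integrability gives $\mathbb E|\Pi-1|=2\mathbb E(\Pi-1)_+\to0$. The bound on the third moment then gives $\mathbb E\Pi^2\to1$, a contradiction.

*Case 2: $L/N\to0$ and $d/N\ge c'>0$.* Take $x=w_1/|w_1|$, where $w_1$ is the first row of $W_1$. Then
$$|h_1(x)|^2=\frac2N\Big(|w_1|^2+\sum_{j=2}^N\langle w_j,x\rangle_+^2\Big)\ge1+2c'-o_P(1).$$
The later layers are independent of $x$, and they multiply this quantity by $1+o_P(1)$.

*Case 3: $L/N\to0$ and $d/N\to0$.* Then $L\to\infty$. Put $t_0=\min(\tau_0,c_0/4)$. We have
$$(d-1)\log(L/\log L)\ge(1-o(1))\,c_0N/(2L).$$
Appendix B.3 therefore provides a $(\log L)/L$-separated set with $\lfloor e^{t_0N/L}\rfloor$ points. Proposition C.5 gives $\mathrm{Lip}(\theta_N)\ge e^{\sqrt{2t_0}}-o_P(1)$.

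Convergence to $1$ fails in each case. ∎

**Proof of Proposition 3.2.** Apply Lemma C.1 with $u=Cs$ to each input, both for its forward pass and for all $z$ in a $1/4$-net of $S^{d-1}$. The forward passes do not vanish, so the matrices $J:z\mapsto V_L$ are almost surely the true Jacobians. The net bound for quadratic forms gives $\|J^\top J-I\|\le C\sqrt{sL/N}$ at every input. ∎
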